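# Limits of Time-Varying Consensus Matrices in Diffusion Networks: A Separator Bound and Near-Optimal Schedules for Trees, Wheels, and Unit-Disk Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** The diffusion adaptive projected subgradient method of Cavalcante, Yamada, and Mulgrew may use a different signed combination matrix at each iteration, provided that the matrix has norm one and preserves consensus. We study the number $\tau$ of iterations in which the best such sequence halves the disagreement on a known, connected, undirected graph with $N$ nodes. Let $\gamma$ be the best spectral gap of fixed symmetric non-negative weights. On every graph, $\tau$ is at least of order $\gamma^{-1/2}/\log N+\beta$, where $\beta$ is a separator quantity defined below. We also construct schedules, on every graph, that need no additional memory. Up to powers of $\log N$, the bounds determine $\tau$ on all unit-disk graphs ($\gamma^{-1/2}$), on all trees ($\gamma^{-1/2}+\beta$), and on wheels ($N^{2/3}$). In particular, trees with $\gamma$ of order $1/N$ realize every exponent from $N^{1/2}$ to $N$. On these classes the same orders govern worst-case noise-free system identification under a fixed level of joint excitation.

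**Index Terms—** adaptive projected subgradient method, consensus, diffusion networks, lower bounds, vertex separators

## I. INTRODUCTION

In a diffusion network, each node improves its estimate with local data and then combines it with the estimates of its neighbors. When different regions observe different features of the unknown parameter, the combination step limits the speed of learning. The method of Cavalcante, Yamada, and Mulgrew [1, Theorem 1] leaves much freedom in this step. The weights may be negative and may change at every iteration, as long as each matrix has spectral norm one and fixes the consensus vectors. These conditions give the method its monotone approximation property. Convergence is proved in [1] without a rate, and we ask how much speed this freedom can provide.

The best fixed matrix is found by semidefinite programming [2], [3]. Additional memory gives a quadratic acceleration [4], and polynomial filters and finite-time schemes can be faster still [5], [6]. However, these methods either enlarge the state or allow individual steps to amplify the error, so [1, Theorem 1] does not cover them. Non-negative schemes that preserve the uniform distribution are subject to conductance bounds [7], [8]. Signed matrices of norm one lie between these cases.

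We show that such matrices can beat the conductance bounds, and that the spectral gap does not determine by how much. A second obstruction appears when a few nodes serve many parts of the network. If deleting a set $S$ leaves components of sizes $m_1,m_2,\ldots\le N/2$, then order $\sum_j\sqrt{m_j}/|S|$ iterations are necessary. Conversely, a link used in a fraction $p$ of the iterations can act as a conductance $p^2$ in a quadratically accelerated iteration. Together with a spectral lower bound and a smoothed separator bound, these results determine the optimal time, up to logarithmic factors, on several classes of networks of unbounded degree.

Several ideas are borrowed from quantum computing, a connection anticipated in [5]. The spectral lower bound uses the hybrid argument of [9]. The construction uses an electrical flow as a catalyst, as in [10], [11], and uses elastic collisions as reflections, as in [12]. Here these ideas must be carried out with one number per node and with matrices that all fix the constant vector.

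Sect. II collects the tools. Sect. III formulates the problem (Sect. III-A), states the bounds (Sect. III-B), and gives networks on which they meet (Sect. III-C). Sect. IV applies them to system identification. All proofs are in the appendices.

## II. BASIC TOOLS

Throughout, $G$ is a connected undirected graph with $N\ge3$ nodes. Norms are Euclidean or spectral, $\mathbf 1_X$ is the indicator of a set $X$, and $J:=\mathbf 1\mathbf 1^T/N$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and absolute powers of $\log N$.

For edge weights $w\ge0$, the Laplacian is defined by $f^TL_wf=\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2$, and $\lambda_2(L_w)$ is its second smallest eigenvalue. We call $w$ *feasible* if $\sum_u w_{uv}\le1$ at every node $v$.

The effective resistance $R_{uv}:=(e_u-e_v)^TL_w^+(e_u-e_v)$ is a metric. For $u\ne v$ it is at least the reciprocal of the weighted degree of either node. A spanning tree drawn with probability proportional to the product of its weights contains the edge $e$ with probability $w_eR_e$ [13].

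*Fact 1 (Sparsification [14], [15]):* In a connected weighted multigraph with at most $N$ vertices, keep each edge independently with probability $q_e\ge\min\{1,Cw_eR_e\log N\}$, and give it weight $w_e/q_e$. With probability at least $0.9$, the new Laplacian lies between $\frac12L_w$ and $\frac32L_w$.

*Fact 2 (Solovay–Kitaev theorem [16], through the covering $SU(2)\to SO(3)$):* Fix a finite set of rotations that is closed under inversion and generates a dense subgroup of $SO(3)$. Every rotation is within $\epsilon$ of a product of $O(\log^4(1/\epsilon))$ of them.

## III. LIMITS OF THE SCHEME

### A. Problem formulation

*Definition 1:* A matrix $W\in\mathbb R^{N\times N}$ is *admissible* if $W\mathbf 1=\mathbf 1$, $\|W\|\le1$, and $W_{uv}=0$ for distinct non-adjacent $u,v$. The *consensus time* $\tau(G)$ is the least $T$ for which some admissible matrices satisfy
$$\|W[T-1]\cdots W[0]-J\|\le1/2.\tag{1}$$

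The combination matrices of [1] are then $W[i]\otimes I_M$. The sequence may be designed with full knowledge of $G$. Our lower bounds allow nonsymmetric matrices, whereas our constructions use only symmetric ones.

For admissible $W$, put $Q(f):=f^T(I-W)f$. Expanding the squares gives
$$\|Wf-f\|^2\le2Q(f),\qquad\|W^Tf-f\|^2\le2Q(f).\tag{2}$$
In particular $W^T\mathbf 1=\mathbf 1$, so adding a constant to $f$ does not change $Q(f)$.

*Remark 1:* Theorem 1(c) of [1] also requires $\sup_i\|W[i]-J\|<1$. To meet this condition, run the sequence twice and replace each $W[i]$ by $(1-\eta)W[i]+\eta(I-L/N)$, where $L$ is the unweighted Laplacian and $\eta=1/(16T)$. Then (1) holds with $2T$ factors.

The next definition allows some nodes to help by using their own data.

*Definition 2:* A set $X$ can be *cleared in $T$ steps* if there are admissible $W[i]$ and diagonal $D[i]$, with $\|D[i]\|\le1$ and $D[i]_{vv}=1$ for $v\in X$, such that $\Pi:=W[T-1]D[T-1]\cdots W[0]D[0]$ satisfies
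$$x^T\Pi x\le\tfrac34\|x\|^2\quad\text{for all $x$ supported on $X$}.\tag{3}$$
Let $\sigma(G)$ be the least $T$ such that each set of at most $N/2$ nodes can be cleared in $T$ steps.

A vector supported on such a set has $\|Jx\|^2\le\|x\|^2/2$. Thus (1) implies (3) with $D[i]=I$, and $\sigma\le\tau$.

Our bounds involve three graph parameters. The first two are
$$\gamma:=\max_{w\text{ feasible}}\lambda_2(L_w),\qquad\beta:=\max_{S\ne\emptyset}\frac1{|S|}\sum_Y\sqrt{|Y|},$$
where $Y$ ranges over the components of $G-S$ with at most $N/2$ nodes. The third, $\kappa$, is the largest number of pairwise non-adjacent neighbors of a node.

### B. Lower and upper bounds

The following lemma controls the effect of negative weights.

*Lemma 1:* Let $W$ be admissible and let $\rho_v\ge0$. If $|f_u-f_v|\le\max\{\rho_u,\rho_v\}$ on every edge, then $Q(f)\le C\log N\sum_v\rho_v^2$.

*Proof:* See Appendix I.

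**Theorem 1 (Lower bounds):**

(a) (Spectral bound) On every graph, $\tau\ge\sigma\ge c\,\gamma^{-1/2}/\log N$.

(b) (Separator bound) On every graph, $\tau\ge\sigma\ge\beta/192$.

(c) (Wheel) If $G$ is a cycle together with a hub adjacent to all its nodes, then $\tau\ge\sigma\ge cN^{2/3}$.

*Proof:* See Appendix II.

**Theorem 2 (Schedules from link rates):** On every graph, let $p$ be feasible, and let $p^2$ denote the weights $p_e^2$. If $\lambda_2(L_{p^2})>0$, then
$$\tau=\tilde O\big(\lambda_2(L_{p^2})^{-1/2}\big),$$
and symmetric admissible matrices attain this bound.

*Proof:* See Appendix III.

### C. Networks on which the bounds meet

**Theorem 3 (Optimal consensus times):**

(a) On every graph, $\tau=\tilde O(\sqrt{\kappa/\gamma})$. Hence $\tau=\tilde\Theta(\gamma^{-1/2})$ on connected unit-disk graphs of any density, since these have $\kappa\le5$.

(b) On every tree, $\tau=\tilde\Theta(\gamma^{-1/2}+\beta)$.

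(c) On the wheel, $\tau=\tilde\Theta(N^{2/3})$.

On these three classes, $\sigma=\tilde\Theta(\tau)$.

*Proof:* See Appendix IV.

*Example 1 (Same gap, different speeds):* Join a hub $o$ to the roots of $d\ge2$ complete binary trees with $m$ nodes each. An edge entering depth $j\ge0$ of a tree has at most $m2^{-j}$ nodes below it. The Cauchy–Schwarz inequality along the paths from $o$, with weights $2^{-j/2}$, therefore gives
$$\sum_v(f_v-f_o)^2\le4m\,f^TLf.$$
The uniform weights $1/(d+1)$ are feasible, so $\gamma\ge1/(4m(d+1))$. For any feasible weights, the indicator of the tree with the lightest hub edge shows that $\gamma\le2/(dm)$. Thus $\gamma=\Theta(1/N)$ for every $d$. Since $\kappa\le d+1$ and $\beta\ge d\sqrt m$,
$$\tau=\tilde\Theta(\sqrt{dN}).$$
Every exponent between $1/2$ and $1$ occurs, and the factor $\sqrt\kappa$ in Theorem 3(a) is necessary.

*Remark 2 (Non-negative weights):* In Example 1 and in the wheel, a set $S$ of at most three nodes cuts off a set $X$ with $cN\le|X|\le N/2$. Starting from $\mathbf 1_X$, non-negative admissible matrices move at most $|S|$ units of mass out of $X$ per step. They need order $N$ steps even if they vary in time, so the gains above require negative entries.

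## IV. APPLICATION TO DISTRIBUTED SYSTEM IDENTIFICATION

Suppose that node $k$ knows a closed convex set $C_k[i]\subset\mathbb R^M$ at time $i$, and that all these sets contain a nonempty closed convex set $\Omega$. Stack the estimates $h_k[i]$ in $\psi[i]$. The projection algorithm of [1, Sect. III-C] is
$$\psi[i+1]=(W[i]\otimes I_M)\Big[h_k[i]-\mu_k[i]\big(h_k[i]-P_{C_k[i]}(h_k[i])\big)\Big]_{k=1}^N.\tag{4}$$
For hyperplanes, this is the noise-free diffusion NLMS algorithm.

We say that the sets have *excitation* $\alpha\in(0,1]$ if, for every $h$ and every $j\ge0$,
$$\frac1{NT}\sum_{i=jT}^{(j+1)T-1}\sum_k\operatorname{dist}^2(h,C_k[i])\ge\alpha\operatorname{dist}^2(h,\Omega).\tag{5}$$
Let $\Omega_N:=\{\mathbf 1\otimes h:h\in\Omega\}$.

**Proposition 1 (Identification time):**

(a) Repeat periodically a sequence satisfying (1), and set $\mu_k[i]=1/T$. Under (5),
$$\operatorname{dist}^2(\psi[jT],\Omega_N)\le(1-\alpha/100)^j\operatorname{dist}^2(\psi[0],\Omega_N).$$

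(b) On every graph there are fixed lines $C_k\subset\mathbb R^2$, with $\Omega=\{0\}$ and $\alpha=1/3$, that have the following property. For any admissible matrices and step sizes in $[0,2]$, both chosen independently of $\psi[0]$, at least $\sigma$ iterations are needed before $\|\psi[i]\|\le\frac34\|\psi[0]\|$ holds for all $\psi[0]$.

*Proof:* See Appendix V.

At excitation $1/3$, the three orders in Theorem 3 are therefore also the best worst-case times in which (4) can halve the estimation error.

## V. CONCLUSION

We have determined, up to logarithmic factors, how far the choice of consensus matrices can accelerate the projection algorithm of [1] on trees, wheels, and unit-disk graphs. The acceleration is quadratic on unit-disk graphs, while hubs can reduce it or remove it. The schedules are designed offline and assume synchronous, exact communication. We have not optimized the logarithmic factors. A formula valid on all graphs remains open. It cannot be $\gamma^{-1/2}+\beta$, because both terms are $O(\sqrt N)$ on the wheel.

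## APPENDIX I: PROOF OF LEMMA 1

Put $A:=I-(W+W^T)/2$. Then $0\preceq A\preceq2I$, $A\mathbf 1=0$, and
$$Q(f)=-\tfrac12\sum_{u,v}A_{uv}(f_u-f_v)^2.$$
Let $Q^\star<\infty$ be the supremum of $Q$ over all vectors satisfying the hypothesis, and let $V:=\sum_v\rho_v^2$. A dyadic partition of unity gives a smooth even function $\chi$, supported in $1\le|x|\le4$, with $\sum_{k\in\mathbb Z}4^k\chi(2^{-k}x)=x^2$. Write $\chi(x)=\int\hat\chi(\xi)e^{\mathrm i\xi x}d\xi$.

Fix $f$ and $k$, and let $S_k:=\{v:\rho_v>2^k\}$. The number $B_{uv}:=A_{uv}\chi(2^{-k}(f_u-f_v))$ vanishes unless $u$ or $v$ belongs to $S_k$. Put $z_v:=e^{-\mathrm i\xi2^{-k}f_v}$, and let $z'$ equal $z$ on $S_k$ and zero elsewhere. By the symmetry of $B$,
$$\sum_{u,v}B_{uv}=\int\hat\chi(\xi)\,\big(2z'^*Az-z'^*Az'\big)\,d\xi.$$
The real and imaginary parts of $z$ satisfy the hypothesis with $|\xi|2^{-k}\rho$ in place of $\rho$. Hence $\|Az\|^2\le2z^*Az\le4\xi^24^{-k}Q^\star$. With $a_k:=2^k\sqrt{|S_k|}$, it follows that
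$$4^k\Big|\sum_{u,v}B_{uv}\Big|\le C\big(a_k\sqrt{Q^\star}+a_k^2\big).$$

We have $\sum_ka_k^2\le\frac43V$. The terms $a_k$ with $2^k\ge\sqrt V$ vanish, and those with $2^k\le\sqrt{V/N}$ sum to at most $2\sqrt V$. Only $O(\log N)$ terms remain, so $\sum_ka_k\le C\sqrt{V\log N}$. Summing over $k$ and taking the supremum over $f$ gives $Q^\star\le C\sqrt{Q^\star V\log N}+CV$, which proves the lemma. ∎

## APPENDIX II: PROOF OF THEOREM 1

*(Proof of part (a))* We use duality and a Gaussian projection, as is done for non-negative weights in [17]. The minimax theorem gives $\Gamma\succeq0$ with trace one, $\Gamma\mathbf 1=0$, and $\operatorname{tr}(\Gamma L_w)\le\gamma$ for all feasible $w$. Linear programming duality then gives $y\ge0$ with $\sum_vy_v\le\gamma$ and
$$(e_u-e_v)^T\Gamma(e_u-e_v)\le y_u+y_v\quad\text{on every edge}.$$

Draw a centered Gaussian vector $f$ with covariance $\Gamma$. Let $Z$ be the maximum over edges of $|f_u-f_v|/\sqrt{y_u+y_v}$, with $0/0:=0$. Since $\mathbb EZ^2\le C\log N$ and $\mathbb E\|f\|^2=1$, some nonzero realization $f\perp\mathbf 1$ has $Z^2\le C\log N\|f\|^2$.

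Subtract a median from $f$, and let $g$ be the positive or the negative part, whichever has larger norm. Its support $X$ has at most $N/2$ nodes, and $\|g\|^2\ge\|f\|^2/2$. Lemma 1 with $\rho_v=Z\sqrt{2y_v}$, followed by (2), yields
$$\|Wg-g\|\le C\sqrt\gamma\,\log N\,\|g\|$$
for every admissible $W$.

Suppose that $X$ is cleared in $T$ steps. All the factors are contractions and $D[i]g=g$, so
$$\tfrac14\|g\|\le\|\Pi g-g\|\le\sum_i\|W[i]g-g\|\le CT\sqrt\gamma\,\log N\,\|g\|.$$

*(Proof of part (b))* Let $S$ attain $\beta$, and let $R$ be its complement. Put each component counted in $\beta$ in its own group, and merge two groups whenever their union has at most $N/2$ nodes. At most three groups remain. One of them, $Y_1,\dots,Y_n$, therefore has
$$b:=\sum_j\sqrt{|Y_j|}\ge\beta|S|/3.$$
Suppose that its union is cleared in $T$ steps. We follow the $n$ trajectories that start from the orthonormal vectors $\mathbf 1_{Y_j}/\sqrt{|Y_j|}$. By (3), the sum of the $j$th trajectory over $Y_j$ falls by at least $\sqrt{|Y_j|}/4$. The matrices $D[i]$ do not change this sum.

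Consider one multiplication by $W=W[i]$, and let $x^j$ be the $j$th trajectory just before it. The vectors $x^j$ and $Wx^j$ are images of an orthonormal family under contractions. Hence
$$\sum_j\|x^j_S\|^2\le|S|,\qquad\sum_j\|(Wx^j)_S\|^2\le|S|.\tag{6}$$
Since the columns of $W$ sum to one, the fall in this step is
$$\mathbf 1_S^TW_{SY_j}x^j_{Y_j}-(W^T\mathbf 1_{Y_j})_S^Tx^j_S.\tag{7}$$

We begin with the second term. Distinct components are non-adjacent and $Q\ge0$, so
$$\sum_jQ(\mathbf 1_{Y_j})\le Q(\mathbf 1_R)=Q(\mathbf 1_S)\le2|S|.$$
By (2), $\sum_j\|(W^T\mathbf 1_{Y_j})_S\|^2\le4|S|$. Together with (6), this shows that the second terms of (7) contribute at most $2|S|$ in total.

For the first term, let $z$ agree with $x^j$ on each $Y_j$ and vanish elsewhere. The matrix $H:=I-W_{RR}^TW_{RR}$ is positive semidefinite and block diagonal over the components. Therefore
$$\|W_{SR}z\|^2\le z^THz\le\sum_j(x^j_R)^THx^j_R.\tag{8}$$
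The function $\delta(x):=(\|x\|^2-\|Wx\|^2)^{1/2}$ is a seminorm bounded by $\|x\|$. Extending $x_R$ by zero, we obtain
$$x_R^THx_R=\delta(x_R)^2+\|(Wx_R)_S\|^2\le2\delta(x)^2+4\|x_S\|^2+2\|(Wx)_S\|^2.$$
Along each trajectory, the values $\delta(x^j)^2$ sum over time to at most one. Thus (6) gives
$$\sum_{i<T}\sum_j(x^j_R)^THx^j_R\le2n+6T|S|.\tag{9}$$

The first terms of (7) add up to $\mathbf 1_S^TW_{SR}z$. Put $t:=T|S|$ and note that $n\le b$. By (8), (9), and the Cauchy–Schwarz inequality,
$$b/4\le2t+\sqrt{t(2b+6t)}.$$
This fails if $t\le b/64$, so $T\ge\beta/192$.

*(Proof of part (c))* We may assume that $N$ is large. Let $S=\{o\}$ be the hub, let $R$ be the rim, and put $\ell:=\lfloor N^{2/3}\rfloor$. Choose $n:=\lfloor(N-1)/(2\ell)\rfloor$ arcs $Y_j$ of $\ell$ nodes, separated by at least $\ell$ nodes.

Let $\varphi$ vanish outside the arcs, and let it rise linearly from $0$ to $\pi/2$ and return to $0$ on each arc. Let $f_j$ be the restriction of $\sin\varphi$ to $Y_j$, so that $\|f_j\|\ge c\sqrt\ell$.

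We use the IMS localization identity [18]. Let $F$ be a matrix on the rim with $0\preceq F\preceq2I$ whose entries vanish at rim distance greater than two. Writing $\circ$ for the entrywise product and adding the corresponding non-negative term for $\cos\varphi$, we get
$$(\sin\varphi\circ x)^TF(\sin\varphi\circ x)\le\sum_{u,v}F_{uv}\cos(\varphi_u-\varphi_v)x_ux_v\le x^TFx+C\|x\|^2/\ell^2.\tag{10}$$

Suppose that $\bigcup_jY_j$ is cleared in $T$ steps, and follow the trajectories $x^j$ from $f_j/\|f_j\|$. Bounds (6) and (9) still hold. The quantity $\sum_jf_j^Tx^j$ must fall by at least $cn\sqrt\ell$. Its fall in one step is
$$\sum_j\sum_{u,v}W_{uv}\big(f_j(v)-f_j(u)\big)x^j_v.$$
There are three kinds of terms.

1. The terms with $u,v\in R$ contribute at most $Cn/\sqrt\ell$.
2. The terms with $v=o$ contribute at most $C$. Indeed, (10) with $x=\mathbf 1_R$ and $F$ the symmetric part of $I-W_{RR}$ gives $\sum_jQ(f_j)=Q(\sin\varphi)\le2+CN/\ell^2$. We then apply (2) and (6) as before.
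3. The terms with $u=o$ add up to $W_{SR}z$, where $z:=\sum_jf_j\circ x^j$. The matrix $H$ has no entries between distinct arcs, so (10) gives $|W_{SR}z|^2\le z^THz\le\sum_j(x^j_R)^THx^j_R+Cn/\ell^2$.

Summing over time with (9) and using $n=\Theta(\sqrt\ell)$, we obtain $c\ell\le CT+\sqrt{T(2n+CT)}$. Hence $T\ge c\ell$. ∎

## APPENDIX III: PROOF OF THEOREM 2

Replacing $p$ by $(p+1/N)/2$ preserves feasibility and reduces $\lambda:=\lambda_2(L_{p^2})$ by a factor of at most four. We may thus assume that $p>0$ and $cN^{-4}\le\lambda\le2$.

Put $d_0:=\lceil C_0\log N\rceil$, where the absolute constant $C_0$ is fixed in Step 3, and put $s:=96d_0$. We may assume $N\ge s$, since only finitely many graphs are excluded.

The plan is to divide $G$ into clusters and to build an orthogonal map that nearly reverses the deviations stored on a fixed fraction of each cluster. Averaging within clusters then removes a fixed fraction of the disagreement.

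### Step 1: Local orthogonal maps

We use three symmetric admissible operations: swapping two adjacent values, averaging them, and the *collision*
$$\frac13\begin{pmatrix}1&2&0\\2&-1&2\\0&2&1\end{pmatrix}$$
on a path of three nodes. The collision has eigenvalues $1,\frac13,-1$. When its two end values are equal, it acts as the reflection along $(1,-2,1)$.

In a connected set of diameter $O(s)$, these operations can be applied to arbitrary nodes in $O(s^2)$ steps. Take a subtree of size $O(s)$ containing the nodes, swap their values into position, apply the operation, and undo the swaps.

*Claim:* Let $O$ be an orthogonal map of four or six values that fixes $\mathbf 1$. If two further nodes hold equal values, then $O$ can be applied to relative accuracy $\epsilon$ with $O(\log^4(1/\epsilon))$ operations.

First consider maps of three values. The vectors $(x_1,x_2,x_3,y,y)$ orthogonal to $\mathbf 1$ form a three-dimensional space. On it, the collision reflects along $(2,0,0,-1,-1)$, and swaps reflect along $e_1-e_2$ and $e_1-e_3$. Composing the collision with either swap gives a rotation whose angle has cosine $-1/3$. This rotation has infinite order, because twice that cosine is not an algebraic integer. The two axes differ, so the two rotations generate a dense subgroup of $SO(3)$. Fact 2, with one more swap if necessary, now handles every orthogonal map of $x_1,x_2,x_3$ that fixes $\mathbf 1$.

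In general, $O$ is a product of at most five reflections along vectors $v\perp\mathbf 1$. If $v$ has at least three nonzero entries, choose three of mixed sign. Their sum is at most $\sqrt2$ times their norm in absolute value, so some triple with a zero entry has the same sum and norm. An orthogonal map fixing $\mathbf 1$ carries one triple to the other. Repeating this reduces $v$ to two opposite entries, and the reflection along that vector is a swap. The claim follows.

### Step 2: Clusters

Write $p(X)$ for the total rate of the edges leaving $X$. Choose a maximal family of disjoint connected sets of $s$ nodes, called *cores*. Each component $X$ of the remaining graph has fewer than $s$ nodes, and hence at most $N/2$. Testing $L_{p^2}$ on $\mathbf 1_X$ gives
$$\sqrt{\lambda/2}\le p(X)\le s.$$

Independently attach each such $X$ to a core through a leaving edge $e$, chosen with probability $p_e/p(X)$. For a given core, the sum of $p(X)$ over the attached components has mean at most $s$. By the Chernoff bound, there is an outcome in which all these sums are $O(s\log N)$.

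A core with its attached components is a *cluster*. The clusters partition $G$, and each cluster $U$ is connected and satisfies
$$|U|\ge s,\qquad\operatorname{diam}U\le3s,\qquad p(U)=\tilde O(1),\qquad|U|=\tilde O(\lambda^{-1/2}).\tag{11}$$

Let $E$ be the orthogonal projection that averages within each cluster. Averaging a uniformly random pair in $U$ multiplies the expected squared deviation by $1-1/(|U|-1)$. Applying this to the Frobenius norm shows that some sequence of $O(|U|\log N)$ pair averages is within $N^{-C}$ of exact averaging, for any fixed $C$. Thus $E$ can be approximated in $\tilde O(\lambda^{-1/2})$ steps.

### Step 3: Few edges between clusters

Contract the clusters and give each edge between clusters the conductance $p_e^2$. Every function $f$ on the clusters has energy at least $\lambda\min_a\sum_U|U|(f_U-a)^2$. Hence an edge at $U$ has
$$p(U)^{-2}\le R_e\le2/\lambda.$$

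Root a random weighted spanning tree at a fixed cluster. The *owner* of $e$ is the endpoint for which $e$ is more likely to be the parent edge, with ties broken arbitrarily. The values $p_e^2R_e$ of the edges owned by one cluster then sum to at most two.

Apply Fact 1 with $q_e=\min\{1,Cp_e^2R_e\log N\}$, and give each kept edge the rate $r_e:=p_e/\sqrt{q_e}$. For either endpoint $U$,
$$c\sqrt{\lambda/\log N}\le r_e\le p(U).\tag{12}$$
The expected sum of the kept rates at $U$ is at most $p(U)$. By Fact 1 and the Chernoff bound, for a sufficiently large $C_0$ there is an outcome with the following properties:

- each cluster owns at most $d_0$ kept edges;
- the kept rates at each cluster sum to $\tilde O(1)$;
- every function $f$ on the clusters satisfies
$$\sum_{e=UU'\text{ kept}}r_e^2(f_U-f_{U'})^2\ge\frac\lambda2\min_a\sum_U|U|(f_U-a)^2.\tag{13}$$

### Step 4: An auxiliary network

For each cluster $U$, take a rooted full binary tree of depth $O(\log N)$ with the following leaves. There is one leaf of rate $r_e$ for every kept edge $e$ at $U$, and there are $\lfloor|U|/48\rfloor$ *store leaves* of rate $\sqrt\lambda$.

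Call the tree vertices *junctions* and the tree edges *wires*. The rate of a wire is the sum of the leaf rates below it. For each kept edge $e$, also join its two leaves by a wire of rate $r_e$. By (11) and Step 3, the wire rates of each tree sum to $\tilde O(1)$.

A *bucket* is a pair of nodes of $G$. Each junction has one bucket for each incident wire, and each store leaf has one further bucket, its *store*. A junction therefore needs four or six nodes, which we allocate disjointly as follows.

Assign to each leaf the leaf itself and at most one internal junction of its tree, so that every junction is assigned once. Junctions assigned to a store leaf of $U$ take their nodes from $U$. Those assigned to a leaf of $e$ take their nodes from the owner of $e$. A cluster supplies at most $12|U|/48+24d_0\le|U|/2$ nodes. Thus at least half of its nodes are *idle*, and its stores occupy at least $|U|/48$ nodes.

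Give both buckets of a wire of rate $r$ the *period* $\theta=2^k$, $k\in\mathbb Z$, with $1/(2r)<\theta\le1/r$. Give every store the period $\theta_0$, the least power of two above $C_1\sqrt{\log N/\lambda}$. By (12), all periods divide $\theta_0$ when the constant $C_1$ is large.

### Step 5: Lossless transport

For $q\in[-1,1]$, put
$$v(q):=\big(q+\sqrt{1-q^2},\;q-\sqrt{1-q^2}\big).$$
This vector has squared norm $2$ and sum $2q$, and $v(\pm1)=\pm(1,1)$. A bucket $b$ holding $a_bv(q_b)$ has *amplitude* $a_b$, *phase* $q_b$, and *current* $a_b/\theta_b$. Call the amplitudes *balanced* if the currents sum to zero at every junction and are opposite at the two ends of every wire.

We define an orthogonal map $K$ by a sequence of events at times in $(0,\theta_0]$. All phases start at $1$.

*Junction events.* Let $\theta$ be the smallest bucket period at a junction. At each multiple of $\theta$, lower the phase of each of its buckets $b$ by $2\theta/\theta_b$. On the subspace $\sum_ba_b/\theta_b=0$, this change preserves inner products between states. It also preserves their inner products with $\mathbf 1$. It is therefore realized by an orthogonal map that fixes $\mathbf 1$ and does not depend on the amplitudes.

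*Wire events.* At each multiple of the period of a wire, after the junction events at that time, swap the contents of its two buckets. For balanced amplitudes, both buckets have phase $-1$ and their amplitudes are opposite. The swap therefore restores phase $1$ with the original amplitudes.

Let $x$ be supported on the stores, be constant on each store, and have sum zero. Suppose that wire amplitudes are chosen to balance it, and let $w$ be the initial content of the wire buckets. The wire buckets end as they began, while the stores end at phase $-1$. Hence
$$K(x+w)=-x+w.\tag{14}$$

We show that $w$ can be chosen small. Let $I_U$ be the sum of the store currents in $U$. For every function $f$ on the clusters and every constant $a$,
$$\Big|\sum_UI_Uf_U\Big|\le\frac{\|x\|}{\theta_0}\Big(\sum_U|U|(f_U-a)^2\Big)^{1/2}.$$
By (13), the electrical flow $\iota$ on the kept edges with sources $I_U$ satisfies
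$$\sum_e\iota_e^2/r_e^2\le2\|x\|^2/(\lambda\theta_0^2).$$
The same bound holds for the sum of the squared ratios of current to rate at the store leaves.

These leaf currents extend uniquely to balanced currents in the trees. The current of a tree wire is a signed sum of the leaf currents below it, and its rate is the sum of their rates. Its absolute amplitude is thus at most the largest absolute ratio of current to rate among those leaves. Each leaf lies below $O(\log N)$ wires, so
$$\|w\|^2\le C\log N\,\|x\|^2/(\lambda\theta_0^2).$$
For large $C_1$, (14) gives
$$\|K^Tx+x\|=\|Kx+x\|\le2\|w\|\le\|x\|/7.\tag{15}$$
The vector $w$ is used only in the analysis. The network never has to prepare it.

### Step 6: Contraction

Let $f=Ef$ be orthogonal to $\mathbf 1$, and put $g:=Kf$. Let $x$ be the restriction of $f$ to the stores, minus its mean over the stores. Then $x^Tf=\|x\|^2\ge\|f\|^2/48$. By (15),
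$$x^T(f-g)\ge2\|x\|^2-\|x\|\|f\|/7,$$
so $\|f-g\|\ge\|f\|/7$.

On the idle nodes $g=f$. These nodes make up at least half of each cluster, so $\|Eg-f\|^2\le2\|g-Eg\|^2$. Consequently $\|f-g\|^2\le3\|g-Eg\|^2$, and
$$\|EKf\|^2=\|f\|^2-\|g-Eg\|^2\le(1-1/147)\|f\|^2.$$
A fixed power of $EKE$ is therefore within $1/4$ of $J$.

### Step 7: Counting iterations

A junction event occupies the one cluster that supplies its nodes. A wire event in the tree of $U$ occupies $U$ and at most two adjacent clusters. The wire between the two leaves of $e$ occupies only the owner of $e$.

For each cluster, the reciprocal periods of the junctions and wires that occupy it sum to at most some $B=\tilde O(1)$. Indeed, its own tree contributes $\tilde O(1)$. It also supplies at most $4d_0$ junctions for the edges it owns, and each of these has at most three wires of rate $\tilde O(1)$.

Junction events at the same time commute, as do wire events at the same time. At a multiple of $\theta$, each cluster takes part in at most $B\theta$ events of period $\theta$. Greedy coloring divides the events of each type and of this period into $O(B\theta)$ groups, each consisting of events on disjoint clusters. There are $\theta_0/\theta$ such times and $O(\log N)$ distinct periods. Thus $K$ consists of $\tilde O(\theta_0)$ groups of parallel events.

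By Step 1, each group takes $\tilde O(1)$ iterations, with relative error $N^{-C}$ per junction event. The two equal values required by the claim are supplied by idle nodes, which agree after $E$ and are not changed by $K$. All implemented maps are contractions, so the errors on the ideal inputs add up. There are polynomially many events, so the total error is below $1/4$ for large $C$. This proves (1) with $T=\tilde O(\lambda^{-1/2})$. ∎

## APPENDIX IV: PROOF OF THEOREM 3

The lower bounds follow from Theorem 1. For the upper bounds, we choose $p$ in Theorem 2.

*(Proof of part (a))* Let $w^\star$ attain $\gamma$. Choose a feasible $w$ that maximizes the logarithm of the determinant of $\hat L:=L_{w^\star+w}$ on $\mathbf 1^\perp$. Its partial derivatives are the resistances $R_e$ of $\hat L$. The optimality conditions give $y\ge0$ such that $R_{uv}\le y_u+y_v$ on all edges, with equality where $w_{uv}>0$. They also give $\sum_uw_{uv}=1$ whenever $y_v>0$.

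Fix $v$ with $y_v>0$, and put $g:=\sum_uw_{uv}(e_u-e_v)$. The Cauchy–Schwarz inequality gives $gg^T\preceq\hat L$, so
$$1\ge g^T\hat L^+g=\sum_{u,u'}w_{uv}w_{u'v}\,\frac{R_{uv}+R_{u'v}-R_{uu'}}2.$$
Every fraction is non-negative. In a term with positive coefficient, the fraction is at least $y_v$ if $u$ and $u'$ are equal or adjacent. By the Motzkin–Straus theorem [19], two independent samples from a distribution on a graph with independence number at most $\kappa$ are equal or adjacent with probability at least $1/\kappa$. Thus $y_v\le\kappa$, and $R_e\le2\kappa$ on every edge.

Apply Fact 1 with $q_e=\min\{1,C\kappa(w^\star_e+w_e)\log N\}$. The resulting weights $w'$ have $\lambda_2(L_{w'})\ge\gamma/2$ and weighted degrees at most three. Every nonzero weight is at least $c/(\kappa\log N)$. Hence $p:=w'/3$ is feasible, and $\lambda_2(L_{p^2})\ge c\gamma/(\kappa\log N)$.

*(Proof of part (b))* We use the heavy-path decomposition [20]. Root the tree. At each internal node, call one edge to a largest child subtree *heavy* and the other child edges *light*. Let $m_e$ be the number of nodes below $e$. A light edge has $m_e\le N/2$, and each node lies below at most $\log_2N$ light edges.

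Set $p_e=1/3$ on heavy edges and $p_e=\sqrt{m_e}/(3\beta)$ on light edges. The definition of $\beta$ with $|S|=1$ shows that $p$ is feasible.

Let $\Delta_e$ be the increments of a vector $f$. Up to a constant, $f=f'+f''$, where $f'$ sums the heavy increments from the root and $f''$ sums the light ones. Since $w_e^\star\le1$,
$$\|f'-Jf'\|^2\le\gamma^{-1}\sum_{e\text{ heavy}}\Delta_e^2,\qquad\|f''\|^2\le\log_2N\sum_{e\text{ light}}m_e\Delta_e^2.$$
It follows that $\lambda_2(L_{p^2})^{-1/2}\le3\gamma^{-1/2}+3\beta\sqrt{\log_2N}$.

*(Proof of part (c))* Put $k:=\lceil N^{1/3}\rceil$. Give rate $1/3$ to the rim edges, rate $1/(3k)$ to $k$ nearly equally spaced spokes, and rate zero to the other spokes. Join each rim node to the hub $o$ through the nearest chosen spoke. The Cauchy–Schwarz inequality along these paths gives
$$\sum_v(f_v-f_o)^2\le C\Big(\frac{N^2}{k^2}+\frac Nk\,k^2\Big)f^TL_{p^2}f\le CN^{4/3}f^TL_{p^2}f.\qquad∎$$

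## APPENDIX V: PROOF OF PROPOSITION 1

*(Proof of part (a))* It suffices to treat the first window. Let $\bar h$ be the mean of the initial estimates, and let $\psi^\star$ be the point of $\Omega_N$ nearest to $\psi[0]$. Put
$$\varepsilon^2:=\|\psi[0]-\psi^\star\|^2-\|\psi[T]-\psi^\star\|^2,\qquad\varepsilon\ge0.$$
Stack the projection residuals in $r[i]$. Let $a_i$ and $b_i$ be the distances from the consensus subspace before and after the $i$th adaptation step.

Adaptation lowers the squared distance to $\psi^\star$ by at least $\|r[i]\|^2/T$. Combination lowers it by $b_i^2-a_{i+1}^2\ge0$. Therefore
$$\frac1T\sum_i\|r[i]\|^2\le\varepsilon^2,\qquad\frac1T\sum_i\|r[i]\|\le\varepsilon,\qquad\sum_i(b_i^2-a_{i+1}^2)\le\varepsilon^2.$$
The trajectory thus stays within $\varepsilon$ of the trajectory without adaptation. This gives
$$a_T\le a_0/2+\varepsilon,\qquad a_i\le\|\psi[i]-\mathbf 1\otimes\bar h\|\le a_0+\varepsilon.$$
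Since $a_i^2-b_i^2\le2a_i\|r[i]\|/T$, telescoping yields
$$a_0^2\le(a_0/2+\varepsilon)^2+2(a_0+\varepsilon)\varepsilon+\varepsilon^2,$$
and hence $a_0\le6\varepsilon$.

The distance from $\mathbf 1\otimes\bar h$ to $\prod_kC_k[i]$ is now at most $7\varepsilon+\|r[i]\|$. By (5), $\alpha N\operatorname{dist}^2(\bar h,\Omega)\le64\varepsilon^2$. Consequently
$$\|\psi[0]-\psi^\star\|^2=a_0^2+N\operatorname{dist}^2(\bar h,\Omega)\le100\varepsilon^2/\alpha,$$
which is the stated contraction.

*(Proof of part (b))* Take a set that attains $\sigma$ and enlarge it to a set $X$ of $\lfloor N/2\rfloor$ nodes. Let $C_k$ be the first coordinate axis for $k\in X$ and the second coordinate axis otherwise. Then (5) holds with $\alpha=1/3$ for every window length.

The first coordinates in (4) evolve by $W[i]D[i]$, where $D[i]_{kk}=1$ on $X$ and $D[i]_{kk}=1-\mu_k[i]$ elsewhere. A contraction by the factor $3/4$ implies (3), and so takes at least $\sigma$ iterations. ∎
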